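# Compositional Hardness of Code with a Gaussian Additive Memory – A Threshold in Solution Diversity

Claude

*Autonomous unpublished manuscript*

## Abstract

Wolf et al. (2024) argue that solving two coding problems in one context takes exponentially more LLM generations than solving them separately, because each problem adds noise to the logits of the other. Their proof treats the noise as independent across decoding steps. We determine how much of this gap survives when the steps share one source of noise. In our model, the noise on the second solution is a Lipschitz function, vanishing at zero, of a $d$-dimensional sum of fixed Gaussian embeddings of the first solution's tokens. The first solution is written without noise.

Take solutions of length $L$, a fixed vocabulary $V$, bounded noise and $d\le L^{0.9}$, and let $H$ be a smoothed min-entropy of the model's correct first solutions. The largest possible gap is $e^{\Theta(L)}$ when $H\le c\sqrt{dL\ln L}$. When $H\ge C\sqrt{dL\ln L}$, its logarithm drops to
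$$\Theta\Big(d\ln L+\frac{dL}{H}\ln\frac{e|V|L}{H}\Big).$$
For fixed $d$, $H=\Omega(L)$ and noise that is an odd function of the memory, the largest gap is $\Theta(L^{d/2})$. The upper bounds assume no structure in the solution sets. They follow from a bound on the mass that a random projection of an arbitrary high-entropy distribution places near a prescribed point.

## 1 Introduction

A large language model (LLM) that writes a long program can implement its parts in one context, or hand them to separate agents. When candidates can be tested, a natural way to compare these options is to count the generations needed to obtain a correct program.

Wolf et al. (2024) give a theoretical case for separate agents. They model the presence of one sub-problem as symmetric noise on the logits of the other, an effect they call screening. They conclude that the shared context needs more generations by a factor exponential in the solution length $L$. Their theorem permits $e^{cL}$ correct solutions for a small constant $c$. This allowance matters, since choices of names and implementations are expected to produce exponentially many.

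Their noise assumption describes one decoding step at a time, while their proof uses Bennett's inequality and so needs the steps to be independent. Yet every token of the second solution is disturbed by the same earlier text. This raises the question of whether the exponential gap extends to noise that passes through one hidden vector of limited dimension.

In this work we answer that question for an additive memory with Gaussian embeddings (Assumption 1). Different correct solutions to the first problem leave different vectors in the memory, and a few may leave almost nothing. Repeated sampling finds these solutions without any change to the prompt or the decoder. The gap therefore depends on whether they exist and how likely they are.

We show that, in the worst case, both are governed by the diversity $H$ of the correct first solutions (Definition 1). Above a threshold of order $\sqrt{dL\ln L}$, the gap is subexponential for every pair of problems (Theorem 1, with the parameter range of Corollary 1). With a constant amount of entropy per token, fixed $d$ and odd readouts of the memory, it is $O(L^{d/2})$ (Theorem 2). We construct examples that attain these bounds and keep an exponential gap below the threshold (Theorem 3). Thus, in this model, the exponentially many solutions allowed by Wolf et al. rule out an exponential gap, provided that the LLM spreads its probability over them.

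## 2 Related Works

**Composition in a shared context:** The closest work is Wolf et al. (2024), from which we take generation complexity and the view of screening as logit noise. Li et al. (2026) observe that tasks solved in isolation often fail when composed. Tran and Kiela (2026) and Anchan and Sen (2026) compare single and multiple agents under a postulated degradation of the context. In our setting the degradation depends on which correct text the model wrote earlier.

**Mixtures over a finite-dimensional parameter:** Averaging a smooth $d$-parameter model over a prior costs about $\frac d2\ln L$ in log-likelihood (Clarke and Barron, 1990; Kakade and Ng, 2004). This would give the exponent in Theorem 2 if the memory were a fresh Gaussian vector in every generation, and our proof ends with a version of that calculation. Our embeddings are drawn only once, and the average runs over an arbitrary discrete set of programs. The main task is to decide when this average reaches the neighborhood of zero at all.

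**Random sums and projections:** Signed sums and subset sums of random vectors can approximate a target very closely (Karmarkar et al., 1986; Lueker, 1998; Turner et al., 2020). These results use the freedom to choose every sign or summand, which a set of correct programs does not offer. Gordon (1988) shows that a random subspace misses sets of small Gaussian width, and a converse holds for convex cones (Amelunxen et al., 2014). Diaconis and Freedman (1984) show that nearly orthogonal point clouds have nearly Gaussian projections. Lemma 1 requires no product structure, convexity or orthogonality, and it bounds the mass near a target that may lie far in the tail of the projected cloud. We know of no earlier result that does this.

**Techniques:** Recentering dense caps into smaller balls is an idea used by Andoni and Razenshteyn (2015) for nearest neighbor search. Our greedy decomposition also resembles the density-restoring partitions of Göös et al. (2017). Strengthening a weak second moment bound by concentration goes back to Frieze (1990).

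## 3 Framework

### 3.1 Generation Complexity and Diversity

The generation complexity $N(P,x)$ of a problem $x$ is the reciprocal of the probability that the model $P$ generates a correct solution. A composite problem $x=(x_1,x_2)$ is solved by $y_1\oplus y_2$ when each $y_i$ belongs to the set $S_i$ of correct solutions to $x_i$. The *gap* is
$$G=\frac{N(P,x)}{N(P,x_1)\,N(P,x_2)}.$$

Let $V$ be a finite vocabulary with $|V|\ge2$, and let $P_i$ be the model's distribution when it sees $x_i$ alone, with $P_i(S_i)>0$. First solutions are padded to length $L_1$. Solutions in $S_2$ have length at most $L_2$. Write $\pi=P_1(\cdot\mid S_1)$ for the distribution of a correct first solution.

**Definition 1.** The first problem has *diversity at least* $H>0$ if $\pi\ge\frac12\pi'$ for some probability distribution $\pi'$ with $\max_y\pi'(y)\le e^{-H}$.

If $\pi$ is uniform, one can take $H=\ln|S_1|$. In general it suffices that half the mass of $\pi$ lies on solutions of probability at most $e^{-H}/2$. Our bounds involve
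$$\kappa=\frac{L_1}{H}\ln\frac{e|V|L_1}{H}.\tag{1}$$
Roughly, a set of $e^H$ strings must vary in at least one token out of every $\kappa$.

### 3.2 Screening Through a Memory Vector

The model writes $y_1$, is then shown $x_2$, and writes $y_2$ in the same context. So $y_1$ has distribution $P_1$, and $y_2$ is screened.

**Assumption 1.** A first solution $y$ leaves the memory vector
$$z(y)=f(y)+\frac1{\sqrt{L_1}}\sum_{t=1}^{L_1}b_{t,y[t]}\in\mathbb R^d .$$
The embeddings $b_{t,v}\sim\mathcal N(0,I_d)$ are independent and are drawn once, for all generations. The distribution $\pi$ and the function $f$ do not depend on them, and $\|f(y)\|\le\sqrt d$. After a prefix $u$ of the second solution, the next token has distribution
$$Q_z(v\mid u)\propto P_2(v\mid u)\,e^{\xi_{u,v}(z)},$$
where each *readout* $\xi_{u,v}:\mathbb R^d\to\mathbb R$ is $M$-Lipschitz and $\xi_{u,v}(0)=0$.

Up to scale, the sum is the output of an attention head that averages over the first solution. The function $f$ is otherwise arbitrary, and can hold the contribution of the prompt or any nonlinear function of $y$.

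If $f=0$ and the readouts are odd, then $z(y)$ is standard Gaussian for each $y$, and the weighted logit noise of Wolf et al. is symmetric at every step of $y_2$. In our examples it is also continuous and bounded, as they assume.

If $x_2$ is visible from the start, it may screen $y_1$ as well. When that screening is independent of the embeddings, the gap is the loss on $y_1$ times the quantity studied here, with $\pi$ taken to be the screened distribution of correct first solutions. Our results then concern the second factor only.

### 3.3 Effect of the Memory on Decoding

Let $R(z)=Q_z(S_2)/P_2(S_2)$ be the relative pass rate on the second problem. Summing over first solutions gives
$$1/G=\mathbb E_{y\sim\pi}\,R(z(y)).\tag{2}$$
Each token's log-probability changes by $\xi_{u,v}(z)-\Lambda_u(z)$, where
$$\Lambda_u(z)=\ln\sum_vP_2(v\mid u)e^{\xi_{u,v}(z)}.$$
Both terms are $M$-Lipschitz, so
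$$R(0)=1,\qquad R(z)\ge e^{-2ML_2\|z-z'\|}R(z').\tag{3}$$
To bound the gap from above, it is therefore enough to find first solutions of substantial total probability whose memory is close to zero.

## 4 Results

Fix $\delta\in(0,\frac12)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\delta$ and may change between occurrences. Put $\lambda=\ln(2+ML_2)$.

We begin with a geometric statement. A *cloud* is a finite probability space $(\Omega,\mu)$ with a vector $\varphi(y)$ in the unit ball of a Euclidean space for each $y\in\Omega$. It is *$(r,m)$-spread* if every closed ball of radius $r$ contains $\varphi(y)$ with probability at most $e^{-m}$. Throughout, $B$ is a matrix with $d$ rows and independent standard Gaussian entries.

**Lemma 1.** *Let $r_0,\eta\in(0,1]$ and $\ell=\ln(e/\eta)$. Fix an $(r_0,m)$-spread cloud and targets $a(y)\in\mathbb R^d$ with $\|a(y)\|\le5\sqrt d$. Let*
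$$p=\mu\{y:\|B\varphi(y)-a(y)\|\le\eta\sqrt d\}.$$

*(a) If $m\ge Cd\,(r_0^{-2}+\ell\ln(2/r_0))$, then $p\ge e^{-Cd(r_0^{-2}+\ell)}$ with probability at least $1-\delta$.*

*(b) If $m\ge Cd^3r_0^{-4}(r_0^{-2}+\ell)$, then $p\ge\eta^de^{-Cdr_0^{-2}}$ with probability at least $1-\delta$.*

The proof is in Appendix A. To see where the first term comes from, consider a cloud of radius $r_0$ around a unit vector. Its center is mapped to a point of norm about $\sqrt d$, and its points scatter by about $r_0$ per coordinate. Reaching zero is then a deviation of probability about $e^{-d/(2r_0^2)}$. The lemma says that any cloud with enough entropy contains such deviations.

Strings of high entropy cannot concentrate in a small Hamming ball, so the lemma applies to every sufficiently diverse problem.

**Theorem 1.** *Under Assumption 1, suppose that the first problem has diversity at least $H$, where*
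$$H\ge Cd\,\big(\kappa+\lambda\ln(2+\kappa)\big).$$
*Then with probability at least $1-\delta$ over the embeddings, simultaneously for all second problems of length at most $L_2$ and all $M$-Lipschitz readouts,*
$$N(P,x)\le N(P,x_1)\,N(P,x_2)\cdot e^{Cd(\kappa+\lambda)}.$$

The proof is in Appendix B. The bound is polynomial in $L_2$, of degree $O(d)$. It needs no symmetry of the noise and no limit on the model's confidence. With symmetry we obtain the exact degree.

**Theorem 2.** *Under Assumption 1, suppose that the first problem has diversity at least $H\ge Cd^3\kappa^2(\kappa+\lambda)$. Then with probability at least $1-\delta$, simultaneously for all second problems of length at most $L_2$ and all odd $M$-Lipschitz readouts,*
$$G\le e^{Cd\kappa}\Big(1+\frac{M^2L_2}{d}\Big)^{d/2}.$$

The proof is in Appendix C. Suppose that $L_1=L_2=L$, that $d$, $M$ and $V$ are fixed, and that $H=hL$ for any fixed $h>0$. Then $\kappa$ is constant, the hypothesis holds for large $L$, and $G=O(L^{d/2})$.

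### 4.1 Matching Examples

**Theorem 3.** *Let $L_2\ge Cd$ and $\ln(e|V|L_1)\le H\le L_1\ln|V|$. There is an instance of Assumption 1 with $f=0$, with $\pi$ uniform on $\lceil e^H\rceil$ strings, and with odd $1$-Lipschitz readouts bounded by $1$, for which the following hold with probability at least $1-\delta$:*

1. *$G\ge e^{-Cd}(L_2/d)^{d/2}$.*
2. *If $\kappa\ge C$, then $\ln G\ge c\min\{d\kappa,L_2\}$.*
3. *If $\kappa\ge C$ and $H\le cd\kappa$, then $\ln G\ge cL_2$.*

*One can arrange either that $x_2$ has a unique solution, or that $N(P,x_1)N(P,x_2)\le2$.*

The proof is in Appendix D. At every step of the second solution in this example, the correct token has standalone probability $\frac12$, and the noise is distributed as $\tanh g$ for a standard Gaussian $g$. These steps meet the per-step hypotheses of Wolf et al. With a unique second solution and $H=hL$ for small $h$, their bound on the number of solutions is met too.

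Moreover, each *fixed* correct pair $y_1\oplus y_2$ loses a factor $e^{cL_2}$ with probability at least $1-\delta$. Nevertheless, for fixed $d$ and $H=hL$ the gap is $\Theta(L^{d/2})$. An exponential loss in the likelihood of reference solutions therefore does not establish an exponential gap in generation complexity.

### 4.2 The Largest Possible Gap

Let $L_1=L_2=L$. Define $\Gamma(H)$ as the supremum of the median of $\ln G$, over instances of Assumption 1 with diversity at least $H$ and with $1$-Lipschitz readouts bounded by $1$.

**Corollary 1.** *Fix $V$. For all sufficiently large $L$ and all $1\le d\le L^{0.9}$, with constants depending only on $V$,*
$$\Gamma(H)=\begin{cases}\Theta(L), & 0<H\le c\sqrt{dL\ln L},\\[4pt] \Theta\Big(d\ln L+\dfrac{dL}{H}\ln\dfrac{e|V|L}{H}\Big), & C\sqrt{dL\ln L}\le H\le L\ln|V|.\end{cases}$$

The proof is in Appendix E. Across the threshold, multiplying the diversity by a constant lowers $\Gamma$ from order $L$ to order $\sqrt{dL\ln L}$.

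## 5 Discussion

We determined how far exponential compositional hardness extends to screening through a Gaussian additive memory. In the worst case, the first solutions that nearly cancel the memory have total probability $e^{-\Theta(d(\kappa+\ln L))}$. A problem with too little entropy may have no such solutions, and then the gap can be exponential. A problem with enough entropy has them with high probability, whatever the structure of its correct programs.

This suggests an empirical test: fix the second problem and measure its pass rate after many different correct first solutions. The mechanism studied here predicts that a small fraction of them accounts for most successes.

The results are asymptotic, and we did not optimize the constants. They require $L$ to be well above the dimension that carries the noise, so they do not conflict with the measurements of Wolf et al. on short programs. They also rely on a Gaussian additive component in the memory, and they do not bound the screening of the first solution by a fixed prompt. Softmax attention over a growing context need not act through a memory of fixed dimension, and we leave that case open.

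## A Proof of Lemma 1

We split the cloud into pieces whose points are nearly orthogonal after recentering. We then bound a second moment on each piece. For part (a), we apply that bound repeatedly at decreasing scales.

We use Gaussian concentration (Boucheron et al., 2013, Chapter 5). If $F$ is a $1$-Lipschitz function of a standard Gaussian vector, then for $s\ge0$,
$$\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2/2},\qquad \Pr(F\le\mathbb EF-s)\le e^{-s^2/2},\qquad\operatorname{Var}F\le1.\tag{4}$$

### A.1 Splitting a Cloud into Round Pieces

Call a cloud *$\alpha$-round* if $\frac12\le\|\varphi(y)\|\le1$ for all $y$, and
$$\mu\{|\langle\varphi,u\rangle|\ge s\}\le4e^{-\alpha s^2/2}\quad\text{for all unit vectors }u\text{ and all }0\le s\le\tfrac12 .$$

**Lemma 2.** *Let $\alpha:(0,1]\to[20,\infty)$ be continuous and nonincreasing, and put $\psi(r)=\int_r^1\alpha(s)\,ds/s$. Suppose a cloud is $(r_0,m)$-spread with $m\ge\ln2+\psi(r_0/2)$. Then there are disjoint sets $\Omega_i$ of total mass at least $\frac14$, radii $r_i\in[r_0,1]$, and orthogonal projections $\Pi_i$ with kernels of dimension at most one, such that each cloud $(\mu(\cdot\mid\Omega_i),\ \Pi_i\varphi/r_i)$ is $\alpha(r_i)$-round.*

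*Proof.* We remove balls one at a time, as long as at least half the mass remains. Let $\mu'$ be $\mu$ conditioned on the remaining points. Among closed balls of radius $r\in[r_0/2,1]$, maximize
$$\ln\mu'(\text{ball})+\psi(r).$$
The maximum exists because $\Omega$ is finite. The unit ball has value $0$, and a ball of radius at most $r_0$ has value at most $\ln2-m+\psi(r_0/2)\le0$. So there is a maximizer with radius $r\ge r_0$. Let $o$ be its center, let $\nu$ be $\mu'$ conditioned on it, and write $w=(\varphi-o)/r$ and $\alpha=\alpha(r)$.

By maximality, for $s\in[\frac12,1]$ the vector $w$ lies in any given ball of radius $s$ with $\nu$-probability at most
$$e^{\psi(r)-\psi(sr)}\le s^\alpha .$$
For a unit vector $u$, the cap $\{\|w\|\le1,\ \langle w,u\rangle\ge s\}$ lies in the ball of radius $\sqrt{1-s^2}$ around $su$. Hence
$$\nu\{|\langle w,u\rangle|\ge s\}\le2e^{-\alpha s^2/2}\qquad(0\le s\le\tfrac12).\tag{5}$$

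Let $\Pi$ project onto $o^\perp$, so that $\Pi w=\Pi\varphi/r$. If $\|\Pi w\|<\frac12$, then either $\|w\|\le\frac34$ or the component of $w$ along $o$ has length at least $\frac12$. This has $\nu$-probability at most $(3/4)^\alpha+2e^{-\alpha/8}\le\frac12$.

Let $\Omega_i$ consist of the remaining points in the ball with $\|\Pi w\|\ge\frac12$. Conditioning on $\Omega_i$ at most doubles the bound (5). Since $\langle\Pi w,u\rangle=\langle w,\Pi u\rangle$ and $\|\Pi u\|\le1$, the piece is $\alpha$-round.

Now remove the entire ball and repeat. The removed balls eventually have total mass more than $\frac12$, and each piece keeps at least half the mass removed with it. ∎

### A.2 A Second Moment Bound

**Lemma 3.** *Let $\varepsilon\in(0,\frac14]$ and $D\ge\sqrt d$. Suppose a cloud has $\frac12\le\|\varphi\|\le1$ and $\mu\{|\langle\varphi,u\rangle|\ge\varepsilon\}\le\theta$ for every unit vector $u$. Let the targets satisfy $\|a(y)\|\le D$.*

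*(a) Let $\eta\in(0,1]$, define $p$ as in Lemma 1, and put $p_0=\eta^de^{-9D^2}$. There is a random variable $Z$ with*
$$0\le Z\le p/p_0,\qquad\mathbb EZ=1,\qquad\mathbb EZ^2\le e^{33\varepsilon D^2}+\theta/p_0 .$$

*(b) If $\varepsilon=10^{-4}$ and $\theta\le e^{-12D^2}$, there is a function $T=T(B)\ge0$ with $\mathbb ET^2\le10$ such that, for every $B$,*
$$\mu\{\|B\varphi-a\|\le D/4+T\}\ge e^{-12D^2}.$$

*Proof.* (a) Let $A_y$ be the ball of radius $\eta\sqrt d$ around $a(y)$. Its volume $v$ is at least $(2\eta)^d$, and its points have norm at most $2D$. Let $g_y$ be the density of $B\varphi(y)\sim\mathcal N(0,\|\varphi(y)\|^2I_d)$. On $A_y$,
$$v\,g_y\ge(2\eta)^d(2\pi)^{-d/2}e^{-8D^2}\ge p_0 .$$
Define
$$Z_y=\frac{\mathbf 1\{B\varphi(y)\in A_y\}}{v\,g_y(B\varphi(y))},\qquad Z=\sum_y\mu(y)Z_y .$$
Then $\mathbb EZ_y=1$, $Z_y\le1/p_0$ and $Z\le p/p_0$.

Let $\rho$ be the cosine of the angle between $\varphi(y)$ and $\varphi(y')$. The pairs with $|\rho|>2\varepsilon$ have $\mu\otimes\mu$-mass at most $\theta$, and each satisfies $\mathbb EZ_yZ_{y'}\le1/p_0$.

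For any other pair, $\mathbb EZ_yZ_{y'}$ is the average over $A_y\times A_{y'}$ of the joint density divided by the product of its marginals. In standardized coordinates $q,q'$, which have norm at most $4D$, this ratio is
$$(1-\rho^2)^{-d/2}\exp\Big(\frac{2\rho\langle q,q'\rangle-\rho^2(\|q\|^2+\|q'\|^2)}{2(1-\rho^2)}\Big).$$
Using $2|\langle q,q'\rangle|\le\|q\|^2+\|q'\|^2$ and $|\rho|\le2\varepsilon\le\frac12$, it is at most
$$\exp(d\rho^2+16|\rho|D^2)\le e^{33\varepsilon D^2}.$$
Summing over pairs proves (a).

(b) Apply (a) with $\eta=\frac18$. Then $p_0/2\ge e^{-12D^2}$, so $\mathbb EZ^2\le2e^{33\varepsilon D^2}$. The Paley–Zygmund inequality gives
$$\Pr(Z\ge\tfrac12)\ge\tfrac18e^{-33\varepsilon D^2}.$$

Let $F(B)$ be the least $s$ for which $\mu\{\|B\varphi-a\|\le s\}\ge e^{-12D^2}$. This is a quantile of functions that are $1$-Lipschitz in the Frobenius norm, so it is itself $1$-Lipschitz. When $Z\ge\frac12$ we have $F\le\sqrt d/8\le D/8$. The tail bound in (4) therefore implies
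$$\mathbb EF\le D/8+\sqrt{66\varepsilon D^2+2\ln8}\le D/4+3 .$$
Set $T=\max\{F-D/4,0\}$. Then $T\le|F-\mathbb EF+3|$, so $\mathbb ET^2\le\operatorname{Var}F+9\le10$. ∎

### A.3 Approaching the Target Scale by Scale

**Lemma 4.** *Let $t\ge\sqrt d$, let $J\ge1$ be an integer, and put $K=C_1(t^2+dJ)$ for a sufficiently large $C_1=C_1(\delta)$. Suppose a cloud is $\alpha$-round with $\alpha\ge10^{10}K$, and $\|a(y)\|\le t$. Then with probability at least $1-\delta$,*
$$\mu\{\|B\varphi-a\|\le2^{-J}\sqrt K\}\ge e^{-12K}.$$

*Proof.* Let $\sigma_j=\sigma_02^{-j}$, with $\sigma_0\in[\frac12,1]$ chosen so that $\sum_{j=0}^{J-1}\sigma_j^2=1$. Realize $B$ as $\sum_{j=0}^{J-1}\sigma_jB_j$, where the $B_j$ are independent standard Gaussian matrices. Put
$$e_j(y)=\sum_{i<j}\sigma_iB_i\varphi(y)-a(y).$$
We construct sets $W_j$ and numbers $D_j\ge\sqrt d$, determined by $B_0,\dots,B_{j-1}$, such that
$$\|e_j\|\le\sigma_jD_j\ \text{ on }W_j,\qquad\mu(W_j)\ge\exp\Big(-12\sum_{i<j}D_i^2\Big).\tag{6}$$
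Start with $W_0=\Omega$ and $D_0=2t$.

Suppose that $\sum_{i\le j}D_i^2\le K$. Under $\mu(\cdot\mid W_j)$, the event $|\langle\varphi,u\rangle|\ge10^{-4}$ has probability at most
$$4e^{-50K}/\mu(W_j)\le e^{-12D_j^2}.$$
So, conditionally on the earlier matrices, Lemma 3(b) applies to this measure, the matrix $B_j$ and the targets $-e_j/\sigma_j$. It gives a variable $T_j$ with conditional second moment at most $10$, and a set $W_{j+1}\subseteq W_j$ of relative mass at least $e^{-12D_j^2}$ on which
$$\|e_{j+1}\|\le\sigma_j(D_j/4+T_j).$$
Thus (6) continues to hold with
$$D_{j+1}=D_j/2+2T_j+\sqrt d .$$

Abort if the running sum of the $T_i^2$ exceeds $10J/\delta$, and set all later $T_i$ to zero. Until then, the recursion and the triangle inequality show that $U_j=(\sum_{i\le j}D_i^2)^{1/2}$ satisfies
$$U_j\le2t+U_j/2+2\sqrt{10J/\delta}+\sqrt{dJ}.$$
Hence $U_j^2\le K$ for large $C_1$, which justifies every step taken.

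Since $\mathbb E\sum_iT_i^2\le10J$, we abort with probability at most $\delta$. Otherwise (6) at $j=J$ gives the claim, because $e_J=B\varphi-a$ and $D_J\le\sqrt K$. ∎

### A.4 Proof of the Main Lemma

Put $\delta'=\delta/20$. Apply Lemma 2 with
$$\alpha(r)=C_2\,d\,(r^{-2}+\ell)\ \text{ for (a)},\qquad\alpha(r)=C_2\,d^3r^{-4}(r^{-2}+\ell)\ \text{ for (b)},$$
where $C_2=C_2(\delta)$ is large. Integrating $\alpha(s)/s$ shows that the respective hypothesis on $m$ suffices.

Fix a piece, with radius $r$ and projection $\Pi$. Let $u$ be a unit vector spanning the kernel of $\Pi$, or $u=0$ if the kernel is trivial. The vector $g=Bu$ is independent of $B\Pi$, and $\|g\|\le\sqrt{d/\delta'}$ with probability at least $1-\delta'$. Condition on such a value of $g$. Then
$$B\varphi-a=r\,(Bw-a'),\qquad w=\frac{\Pi\varphi}{r},\qquad a'=\frac{a-\langle\varphi,u\rangle g}{r}.$$
The vectors $w$ form an $\alpha(r)$-round cloud in the range of $\Pi$, where $B$ is still standard Gaussian. The targets $a'$ are fixed and have norm at most
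$$t=(5+\delta'^{-1/2})\sqrt d/r .$$

For (a), apply Lemma 4 with failure probability $\delta'$. Since $r\sqrt K\le C\sqrt{d(1+J)}$, a choice $J=\lceil C\ell\rceil$ gives $r2^{-J}\sqrt K\le\eta\sqrt d$. Then $K\le Cd(r^{-2}+\ell)$, so $\alpha(r)\ge10^{10}K$ for large $C_2$. With conditional probability at least $1-\delta'$, a fraction at least $e^{-Cd(r_0^{-2}+\ell)}$ of the piece lands within $\eta\sqrt d$ of its targets.

For (b), apply Lemma 3(a) with $D=t$, $\varepsilon=\delta'/(66t^2)$ and $\theta=\delta'p_0$. Roundness supplies its hypothesis, because for large $C_2$,
$$\alpha(r)\varepsilon^2/2\ge9t^2+d\ln(1/\eta)+\ln(4/\delta').$$
We get $\operatorname{Var}Z\le2\delta'$, so $Z\ge\frac12$ with conditional probability at least $1-8\delta'$. Since $r\le1$, a fraction at least $p_0/2\ge\eta^de^{-Cdr_0^{-2}}$ of the piece then lands within $\eta\sqrt d$ of its targets.

In either case each piece fails with probability at most $9\delta'$. By Markov's inequality, with probability at least $1-18\delta'$ the successful pieces carry at least half the mass of all pieces, hence mass at least $\frac18$. Absorbing this factor into $C$ completes the proof. ∎

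## B Proof of Theorem 1

Let $\pi'$ be as in Definition 1. Define the unit vectors
$$\varphi(y)=L_1^{-1/2}\sum_t\mathbf e_{t,y[t]},$$
where the $\mathbf e_{t,v}$ are orthonormal. Then $z(y)=f(y)+B\varphi(y)$, where the columns of $B$ are the embeddings.

We claim that the cloud $(\pi',\varphi)$ is $(r_0,H/2)$-spread for $r_0^2=1/(16\kappa)$. Put $A=\ln(e|V|L_1/H)$, so that $\kappa=AL_1/H$ and $e|V|\kappa=Ae^A$. Since $H\le L_1\ln|V|$, we have $A\ge2$ and $\kappa\ge\frac12$.

Strings at Hamming distance $j$ have $\|\varphi(y)-\varphi(y')\|^2=2j/L_1$. Any two strings in a ball of radius $r_0$ therefore differ in at most $\beta L_1$ positions, where $\beta=1/(8\kappa)$. The number of strings in the ball is at most
$$\sum_{j\le\beta L_1}\binom{L_1}{j}|V|^j\le\Big(\frac{e|V|}{\beta}\Big)^{\beta L_1}=\exp\Big(\frac{H}{8A}\big(A+\ln(8A)\big)\Big)\le e^{H/2}.$$
Each has $\pi'$-probability at most $e^{-H}$, which proves the claim.

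Apply Lemma 1(a) with $a=-f$ and $\eta=1/(2+ML_2)$. Here $\ell\le C\lambda$ and $\ln(2/r_0)\le C\ln(2+\kappa)$, so its hypothesis holds. With probability at least $1-\delta$,
$$\pi'\{\|z(y)\|\le\eta\sqrt d\}\ge e^{-Cd(\kappa+\lambda)}.$$
This event involves the second problem only through $M$ and $L_2$. By (3), all these $y$ have $R(z(y))\ge e^{-2\sqrt d}$. The theorem follows from (2) and $\pi\ge\pi'/2$. ∎

## C Proof of Theorem 2

Keep $\pi'$, $\varphi$, $r_0$ and $\eta$ from Appendix B. Let $s^2=(1+M^2L_2/d)^{-1}$ and $\gamma=\mathcal N(0,s^2I_d)$.

**Most points near zero are covered.** Call $w\in\mathbb R^d$ *covered* if
$$\pi'\{\|z(y)-w\|\le\eta\sqrt d\}\ge\eta^de^{-Cd\kappa}.$$
By Lemma 1(b) with targets $w-f(y)$, each $w$ of norm at most $4\sqrt d$ is covered with probability at least $1-\delta/16$. Also $\gamma\{\|w\|>4\sqrt d\}\le\frac1{16}$. By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$ the uncovered points have $\gamma$-mass at most $\frac18$. Fix such embeddings, and take any second problem with odd readouts.

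**Many covered points do little harm.** Define
$$E(w)=\mathbb E_{y_2\sim P_2(\cdot\mid S_2)}\sum_u\big(\Lambda_u(w)+\Lambda_u(-w)\big),$$
where $u$ runs over the proper prefixes of $y_2$. Oddness and Cauchy–Schwarz give $E(w)\ge0$.

When we add the log-likelihood ratios of $y_2$ at $w$ and at $-w$, the readouts of its tokens cancel and only the terms $-\Lambda_u$ remain. The arithmetic–geometric mean inequality and Jensen's inequality then give
$$R(w)+R(-w)\ge2e^{-E(w)/2}.\tag{7}$$

Each readout has $\gamma$-mean zero. By Jensen's inequality and (4), $\mathbb E_\gamma\Lambda_u\le M^2s^2/2$, and so $\mathbb E_\gamma E\le L_2M^2s^2\le d$.

Consider the symmetric set on which $E(w)\le4d$ and both $w$ and $-w$ are covered. It has $\gamma$-mass at least $1-\frac14-\frac14=\frac12$. By (7), the set $W$ of covered points with $R(w)\ge e^{-2d}$ has $\gamma$-mass at least $\frac14$. Its volume is therefore at least $\frac14(2\pi s^2)^{d/2}$.

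**Averaging.** A ball of radius $\eta\sqrt d$ has volume at most $(2\pi e)^{d/2}\eta^d$. By (3),
$$R(z(y))\ge\frac{e^{-2\sqrt d}}{(2\pi e)^{d/2}\eta^d}\int_W\mathbf 1\{\|z(y)-w\|\le\eta\sqrt d\}\,R(w)\,dw .$$
Average over $y\sim\pi'$ and use (2):
$$\frac1G\ge\frac12\cdot\frac{e^{-2\sqrt d}}{(2\pi e)^{d/2}\eta^d}\cdot\eta^de^{-Cd\kappa}\cdot e^{-2d}\cdot\frac{(2\pi s^2)^{d/2}}4 .$$
Since $\kappa\ge\frac12$, this is at least $s^de^{-C'd\kappa}$. ∎

## D Proof of Theorem 3

Fix two tokens $0,1\in V$.

**The second problem.** Let $n=2\lfloor L_2/(2d)\rfloor\ge L_2/(2d)$. Under $P_2$, the model writes $d$ blocks of $n$ independent fair bits. In block $i$, the readout of token $1$ is $\tau_i(z)=\tanh z_i$, and all other readouts are zero.

If a string has $n/2+h_i$ ones in block $i$, its probability is multiplied by
$$\prod_{i=1}^d\frac{e^{\tau_ih_i}}{\cosh^n(\tau_i/2)}.$$
Let $S_2$ be any nonempty set of strings with $\|h\|^2\le dn/2$. It may be a single string. It may also contain all such strings, in which case $P_2(S_2)\ge\frac12$ because $\mathbb E\|h\|^2=dn/4$.

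We have $\ln\cosh(s/2)\ge s^2/10$ for $|s|\le1$, and $\langle\tau,h\rangle\le n\|\tau\|^2/20+5\|h\|^2/n$. Hence the following bound holds for the likelihood ratio of each string in $S_2$, and so also for their average:
$$R(z)\le\exp\big(3d-n\|\tau(z)\|^2/20\big).\tag{8}$$

Since $\tanh^2s\ge\frac12\min\{s^2,1\}$, a standard Gaussian vector $z$ satisfies, for all $q>0$,
$$\mathbb Ee^{-q\|\tau(z)\|^2}\le\big((1+q)^{-1/2}+e^{-q/2}\big)^d\le(2/\sqrt q)^d.\tag{9}$$
Put $\beta=\delta/(6e)$. Taking $q=\beta^{-2}$ gives
$$\Pr\big(\|\tau(z)\|\le\beta\sqrt d\big)\le(2e\beta)^d\le\delta/3.\tag{10}$$
As $L_2\ge Cd$, inequalities (8) and (10) prove the statement about fixed pairs in Section 4.1.

**The first problem.** We choose a set $S_1$ of $\lceil e^H\rceil$ strings and let $P_1$ be uniform on it, so that $N(P,x_1)=1$. If $\kappa$ is below a large constant, any such set will do.

Otherwise, define $A$ as in Appendix B and let $k=\lceil4H/A\rceil$. The lower bound on $H$ gives $A\le H$, so $k\le5L_1/\kappa\le L_1$. Since $|V|\kappa=Ae^{A-1}$ and $\kappa$ is large, we have $A\ge4$. The number of strings with exactly $k$ nonzero tokens is at least
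$$\Big(\frac{L_1(|V|-1)}{k}\Big)^k\ge\Big(\frac{Ae^{A-1}}{10}\Big)^k\ge e^{Ak/4}\ge e^H .$$
Choose $S_1$ among these strings.

**Part 1.** Each $z(y)$ is standard Gaussian. By (2), (8) and (9),
$$\mathbb E[1/G]\le e^{3d}(80/n)^{d/2}\le e^{3d}(160d/L_2)^{d/2}.$$
Markov's inequality gives part 1 with probability at least $1-\delta/3$.

**Parts 2 and 3.** Let $z_0$ be the memory of the all-zero string. By (10), $\|\tau(z_0)\|\ge\beta\sqrt d$ with probability at least $1-\delta/3$.

For $y\in S_1$, the vector $z(y)-z_0$ has independent centered Gaussian coordinates of variance $2k/L_1\le10/\kappa$. Thus
$$\mathbb E\exp\big(\kappa\|z(y)-z_0\|^2/40\big)\le2^{d/2}.$$
Let $\theta$ be the fraction of $S_1$ with $\|z(y)-z_0\|\ge\beta\sqrt d/2$. Then $\mathbb E\theta\le2^{d/2}e^{-\beta^2d\kappa/160}$. For $\kappa\ge C$, with probability at least $1-\delta/3$,
$$\theta\le e^{-\beta^2d\kappa/320}.$$

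Every other $y\in S_1$ has $\|\tau(z(y))\|\ge\beta\sqrt d/2$, because $\tau$ is $1$-Lipschitz. By (2) and (8),
$$1/G\le\theta+e^{3d-\beta^2L_2/160}.$$
Since $L_2\ge Cd$ and $\kappa\ge C$, this proves part 2.

If also $H\le cd\kappa$, then $\theta|S_1|\le2e^{H-\beta^2d\kappa/320}<1$. As $\theta|S_1|$ is an integer, $\theta=0$, and part 3 follows. ∎

## E Proof of Corollary 1

Take $\delta=\frac14$ and put $H_*=\sqrt{dL\ln L}$. For a fixed $a>0$ and $H=aH_*$, the assumption $d\le L^{0.9}$ gives, for large $L$,
$$0.04\ln L\le\ln(e|V|L/H)\le\ln L .$$
By (1), $d\kappa/H$ then lies between $0.04a^{-2}$ and $a^{-2}$. Also $\kappa\to\infty$ as $L\to\infty$.

For small $a$, part 3 of Theorem 3 gives $\Gamma(aH_*)\ge cL$. The same bound holds for smaller $H$, since $\Gamma$ is nonincreasing. Readouts bounded by $1$ change each token's log-probability by at most $2$, so $\Gamma\le2L$.

For large $a$, the hypothesis of Theorem 1 holds at $H=aH_*$, because
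$$d\lambda\ln(2+\kappa)=O(d\ln^2L)=o(H_*).$$
It continues to hold for larger $H$, since $\kappa$ decreases with $H$. Hence $\Gamma(H)\le Cd(\kappa+\ln L)$ throughout the second range.

In that range, part 1 of Theorem 3 gives $\Gamma(H)\ge cd\ln L$, which matches the upper bound when $\kappa\le C$. When $\kappa\ge C$, part 2 also gives $\Gamma(H)\ge cd\kappa$, because $d\kappa\le H\le L\ln|V|$. Together these give $\Gamma(H)=\Theta(d(\kappa+\ln L))$. ∎
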